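# On the Minimax Cost of Representation Learning in Multi-task Bandits with Several Local Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-task bandits whose arms have one global component (the representation, with $G$ possible values) and $m$ local components. A task is described by $m$ attributes, such as a user and an item, and each local component is tuned to one attribute. For $m=1$, Russo and Proutiere found that the cost of learning the representation adds to the cost of learning the local components. We show that this additive scaling fails for every $m\ge2$, and we determine what replaces it. When each attribute has $M$ values and the number of local choices is bounded, the minimax regret over $T\ge\max(G,M^m)$ rounds is
$$\sqrt{T\,\big(G+M\,G^{1-1/m}\big)}$$
up to logarithmic factors. We also give the rate for attributes of unequal sizes. The lower bound holds for stationary tasks with a common optimal representation. The matching algorithm, PTB, needs neither assumption and does not choose its tasks. The lower bound rests on a general result: for weak binary observations, second-moment bounds on non-adaptive detection remain valid under adaptive sampling, at the price of one logarithmic factor in the signal-to-noise ratio.

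## 1 Introduction

A representation that serves many tasks should only have to be learned once. This principle underlies much of multi-task learning (Caruana, 1997; Baxter, 2000). Russo and Proutiere (2022) made it precise for bandits in which an arm pairs one of $G$ representations with one of $H$ predictors. For $X$ tasks with the same optimal representation, their asymptotic sample complexity scales at most as $H(G+X)$, against $GHX$ without transfer. When tasks are numerous, the representation is then almost free.

In that model, all local decisions follow a single partition of the data. Applications often have several partitions that cross. A platform chooses one ranking model, one setting per user and one setting per item. A clinical study chooses one drug, one dose per patient group and one protocol per hospital. In this paper we ask what the representation costs in such problems.

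The answer depends sharply on the number $m$ of partitions. Ignore logarithms, take $H$ bounded, and let each partition have $M$ groups. If the representation is known, the squared regret is of order $TM$. If it is unknown, we prove that the squared regret is of order $T(G+MG^{1-1/m})$. With users and items alone, the cost of the local components is thus multiplied by $\sqrt G$, however large $M$ is.

Our contributions are the following:

- a regret lower bound for all $m$ and all partition sizes (Theorem 1), with a companion bound for identifying the representation (Proposition 1);
- a comparison between adaptive and non-adaptive detection that holds for an arbitrary prior (Theorem 2);
- an algorithm that attains the lower bound even when tasks and rewards are chosen by an oblivious adversary (Theorem 3 and Corollary 1).

**Related work.** Transfer between bandit tasks has been studied for linear representations (Yang et al., 2022; Duong et al., 2024, 2026), for small sets of optimal arms (Azizi et al., 2022), and for sequences of adversarial tasks (Khodak et al., 2023). In these works, as in Russo and Proutiere (2022), each task has a local parameter of its own, which corresponds to $m=1$. Our subject is $m\ge2$. General methods such as Exp4 (Auer et al., 2002) and Corral (Agarwal et al., 2017) apply for any $m$, but their guarantees give the product $GM$.

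Our lower bound uses the second-moment method (Ingster and Suslina, 2003) and the expansion of a likelihood ratio by degree (see Kunisky et al., 2019). These tools are designed for samples fixed in advance. Limits on adaptive sampling are known for sparse signals (Arias-Castro et al., 2013). In dense graph testing, adaptivity can be removed at a quadratic cost in queries (Goldreich and Trevisan, 2003), which would be too large here. We are not aware of an earlier form of Theorem 2.

The algorithm borrows several ideas. Its grid of tasks is the one used to distribute multiway joins (Afrati and Ullman, 2010). Random trials on dyadic time scales come from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021), and Zhang (2026) uses credit earned by such trials against an oblivious adversary. The betting rule is Prod (Cesa-Bianchi et al., 2007), run against a default as in Sani et al. (2014). Stacking learners that each close a fraction of the remaining gap follows Streeter and Golovin (2008).

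## 2 Model and assumptions

This section describes the model and the performance criterion. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Model.** A task is a tuple $x=(x_1,\dots,x_m)$ in $\mathcal X=[M_1]\times\dots\times[M_m]$. We write $X=|\mathcal X|$, and $M_I=\prod_{i\in I}M_i$ for $I\subseteq[m]$. An arm is a pair $(g,h)$, where $g\in[G]$ and $h\in\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$. Each $\mathcal H_i$ has at least two elements, and $H=|\mathcal H|$.

A *predictor* is a map of the form
$$f(x)=(f_1(x_1),\dots,f_m(x_m)),\qquad f_i:[M_i]\to\mathcal H_i .$$
Let $\mathcal F$ be the set of predictors. Any $m$ known partitions of a population fit this model, with $x_i$ the group in the $i$-th partition.

The horizon $T\ge2$ is known. In round $t$, the learner sees a task $x(t)$, plays an arm $a_t$, and observes a reward $Y_t\in[0,1]$ with conditional mean $\mu_t(a_t)$. The tasks and the reward distributions of all rounds are fixed in advance and are otherwise arbitrary. We call such an environment *oblivious*.

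Our lower bounds use a much smaller class $\mathcal M$. There, rewards are Bernoulli with stationary means $\mu(x,g,h)$, and some pair $(g^\star,f^\star)$ satisfies
$$\mu(x,g^\star,f^\star(x))=\max_{g,h}\mu(x,g,h)\qquad\text{for all }x. \tag{1}$$
For $m=1$, this is the assumption of Russo and Proutiere (2022), with ties allowed. Ties play no role in the lower bounds. Raising the means on the left of (1) by an arbitrarily small amount removes them, and at fixed $T$ this changes all probabilities and regrets arbitrarily little.

**Regret.** A policy is evaluated by
$$\mathrm{Reg}_T=\max_{g\in[G],\,f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big[\mu_t(g,f(x(t)))-\mu_t(a_t)\big].$$
On $\mathcal M$, this is the usual regret against the best arm of each task.

## 3 Regret lower bound and the PTB algorithm

We first state the lower bound, and then give an algorithm that attains it. Both involve the quantities
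$$C_I=G^{1-1/|I|}M_I^{1/|I|},\qquad C^\star=\max\Big\{G,\ \max_{\emptyset\ne I\subseteq[m]}C_I\Big\}. \tag{2}$$
If all $M_i$ equal $M$, then $C^\star=\max\{G,MG^{1-1/m}\}$.

### 3.1 Regret lower bound

To see where (2) comes from, take $M$ users and $M$ items, with every pair equally frequent. A typical representation can be tried in only a fraction $1/G$ of the rounds. Its advantage may stay invisible until the local components of the users and items involved have been fitted. Among sets containing a fraction $1/G$ of the pairs, a square of side $s=M/\sqrt G$ involves the fewest users and items. Fitting them to accuracy $\varepsilon$ takes about $s/\varepsilon^2$ samples. This suggests that $T$ must exceed $Gs/\varepsilon^2=M\sqrt G/\varepsilon^2$. The following theorem shows that no policy does substantially better.

**Theorem 1.** *Let $T\ge\max(G,X)$. For every policy, there are a task sequence and an instance in $\mathcal M$ on which*
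$$\mathrm{Reg}_T\ge c\sqrt{\frac{C^\star T}{\ln T}}.$$

The terms $G$ and $C_{\{i\}}=M_i$ follow from classical bounds. The other terms come from the next result, which also covers identification and allows the learner to schedule the tasks.

**Proposition 1.** *Let $G\ge16$, $|I|\ge2$, $T\ge\max(G,X)$, and $0<\varepsilon\le c\sqrt{C_I/(T\ln T)}$. Consider a policy that runs for $T$ rounds and then outputs a representation $\hat g$. It may choose its tasks adaptively, provided it visits no task more than $2T/X$ times. Then there is an instance in $\mathcal M$ such that:*

1. *in every task, every arm with $g\ne g^\star$ is suboptimal by $\varepsilon/2$;*
2. *with probability at least $3/8$, the policy plays $g^\star$ in at most $T/2$ rounds and outputs $\hat g\ne g^\star$.*

**Differences with the usual change of measure.** Comparing two fixed instances shows that testing one representation takes about $\varepsilon^{-2}$ samples. We need $s\varepsilon^{-2}$. That many samples would distinguish any single alternative from noise, so we must compare noise with a mixture over all predictors. The second-moment method does this for a fixed sampling plan. A bandit policy, however, can follow up on weak evidence. The next theorem limits what it gains by doing so.

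Let $\mathcal U$ be a finite set, $\theta:\mathcal U\to[-1,1]$ a random function, and $\theta'$ an independent copy of $\theta$. A randomized procedure makes queries $u_1,\dots,u_N\in\mathcal U$ and receives answers $y_1,\dots,y_N\in\{\pm1\}$. Each query may depend on the earlier answers. Under $\mathbb P_0$, the answers are independent fair signs. Under $\mathbb P_1$, the function $\theta$ is drawn once, and $y_t$ has mean $\theta(u_t)$ given $\theta$ and the past.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $\Lambda=C_1\ln(8N|\mathcal U|)$. Suppose that every fixed sequence $(u_1,\dots,u_N)$ that the procedure can produce satisfies*
$$\mathbb E_{\theta,\theta'}\prod_{t=1}^N\big(1+\Lambda\,\theta(u_t)\theta'(u_t)\big)\le2. \tag{3}$$
*Then $|\mathbb P_1(E)-\mathbb P_0(E)|\le1/4$ for every event $E$ determined by the answers and the coins of the procedure.*

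With $\Lambda=1$, the left side of (3) is the second moment of the likelihood ratio for non-adaptive queries. No assumption is made on the law of $\theta$. All proofs for this subsection are in Appendix A.

### 3.2 Algorithm

We now present PTB (Partition, Test, Boost). Its input is a partition of $\mathcal X$ into at most $G$ *cells*. Let $d$ be such that, on each cell, the predictors in $\mathcal F$ have at most $e^d$ distinct restrictions. Set
$$L=\lfloor\log_2T\rfloor+1,\quad D=C_0H(d+L),\quad R=\sqrt{DT/G},\quad \kappa=2^{10},\quad \alpha=\frac1{32\kappa L^2G},$$
where the absolute constant $C_0\ge1$ is fixed in Appendix B.1.

The *local learner* for a representation $g$ and a cell is Exp4.P (Beygelzimer et al., 2011) on the $H$ arms $(g,\cdot)$, with confidence parameter $1/(32T)$. Its experts are the uniform expert and the restrictions of $\mathcal F$ to the cell. It stops updating once its horizon is reached.

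**A weak learner.** The main subroutine receives a default arm $b_t$ in each round and tries to improve on it. It runs cheap trials of local learners, and gives more trials to representations that have won before.

At the start, it draws $n$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$ and sets
$$r=\kappa Gn/T,\qquad \sigma=rR,\qquad \eta=4L/\sigma,\qquad S=\lfloor1/(4r)\rfloor.$$
We call $n$ *active* if $n\ge R$ and $r\le1/4$. If $n$ is not active, the weak learner always plays $b_t$.

Otherwise, it numbers its visits to each cell $1,2,\dots$. A *block* consists of the visits $jn,\dots,(j+1)n-1$ to one cell, for an integer $j\ge1$. At most $T/n$ blocks ever start, and at most $G$ are in progress at any time. Outside blocks, the weak learner plays $b_t$. Within a block, it follows three rules.

*(i) Allocation rule.* At the start of the block, let $W_g$ be the number of completed blocks credited to $g$, and let $\lambda_g=\alpha(1+W_g)$. The block has $S$ slots. Independently, each slot receives label $g$ with probability $\lambda_g/S$, and stays empty with the remaining probability. A slot labelled $g$ starts a *trial*. The trial has a fresh local learner for $g$ with horizon $\min\{n,\lfloor32rn\rfloor\}$, a score $Z=0$, and a stake $w=r$.

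*(ii) Sampling rule.* Each round independently receives one mark. For each slot, the marks "probe" and "control" of that slot have probability $r$ each. The remaining mark, "free", has probability $1-2Sr\ge1/2$.

- On a probe of a running trial, play its local learner, update that learner, and set $\xi=Y_t$.
- On a control of a running trial, play $b_t$ and set $\xi=-Y_t$.
- In both cases, update that trial by $Z\leftarrow Z+\xi$ and $w\leftarrow w(1+\eta\xi)$.
- On a free round, if betting is open, select each running trial with probability $w/(1-2Sr)$. Play the selected local learner without updating anything.
- In all other cases, play $b_t$.

*(iii) Stopping rule.* A trial stops and *wins* when $w\ge1/2$. Otherwise it stops when $Z<-L\sigma$ or when the block ends. Betting closes for the rest of the block once the stakes of all its trials, stopped ones included, sum to at least $1/2$. When the block ends, it is credited to the label of its lowest-numbered winning slot, if there is one.

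**Boosting.** The weak learner recovers only a small fraction of the comparator's advantage over the default. PTB stacks many copies, and gives few rounds to the early, inaccurate ones.

> **Algorithm 1: PTB**
>
> 1. Set $\gamma=1/(96L^3)$ and $J=\lceil4L/\gamma\rceil$. Let $\pi$ be the distribution on $\{0,\dots,J\}$ with $\pi_j\propto(1+\gamma/2)^j$. Create independent weak learners $1,\dots,J$.
> 2. In round $t$, observe $x(t)$, and let $a_t^0$ be a fixed arm.
> 3. For $j=1,\dots,J$, let $a_t^j$ be the arm drawn by weak learner $j$ when its next round has task $x(t)$ and default $a_t^{j-1}$.
> 4. Draw $j_t\sim\pi$ independently and play $a_t^{j_t}$. If $j_t\ge1$, learner $j_t$ receives the reward and completes its round. All other learners return to their state before round $t$.

### 3.3 Regret analysis

The next theorem is proved in Appendix B. It does not use the form of $\mathcal F$, so it applies to any finite class of predictors.

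**Theorem 3.** *In every oblivious environment, PTB satisfies*
$$\mathrm{Reg}_T\le CL^9\sqrt{GH(d+L)\,T}.$$

It remains to choose the cells. Let $s=C^\star/G\ge1$. Cut each $[M_i]$ into $\lceil M_i/(2s)\rceil$ groups of at most $\lceil 2s\rceil\le3s$ values, and take the products of these groups as cells. Then $d\le3s\ln H$. With $I=\{i:M_i>s\}$, the number of cells is at most
$$\prod_i\max\{1,M_i/s\}=M_I/s^{|I|}\le G,$$
where the last inequality follows from (2). Theorems 1 and 3 therefore give our main result.

**Corollary 1.** *For $T\ge\max(G,X)$, the minimax regret over $\mathcal M$ and the minimax regret over all oblivious environments both lie between*
$$c\sqrt{C^\star T/\ln T}\qquad\text{and}\qquad CL^9\sqrt{H(L+\ln H)\,C^\star T}.$$
*For bounded $H$, both equal $\sqrt{C^\star T}$ up to powers of $\ln T$.*

## 4 Examples

**One partition.** For $m=1$, we have $C^\star=\max(G,X)$, and the upper bound is $\tilde O(\sqrt{H(G+X)T})$. This agrees with the additive scaling of Russo and Proutiere (2022).

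**Users and items.** For $m=2$,
$$C^\star\asymp G+M_1+M_2+\sqrt{GM_1M_2}.$$
Suppose $M_1\ge M_2$. The last term dominates exactly when $M_1/M_2\le G\le M_1M_2$. For instance, $G=M_1=M_2=M$ gives $C^\star=M^{3/2}$. The additive scaling would predict order $M$, while the guarantee of Exp4 gives $M^2$.

**The value of scheduling.** The instances of Proposition 1 are easy if tasks can be sampled without a cap. One task reveals $g^\star$. The tasks that differ from it in one attribute then reveal an optimal arm for every task, by (6) below. For bounded $H$, this takes $\tilde O((G+\sum_iM_i)/\varepsilon^2)$ samples. On these instances, the freedom to concentrate on a few tasks is worth a polynomial factor, while the freedom to reorder a balanced schedule does not avoid the lower bound.

## 5 Conclusion

We determined how the cost of learning a shared representation depends on the number and sizes of the local partitions. Up to logarithmic factors, it equals $G$ times the number of local parameters in one cell of the best grid with $G$ cells. This cost is additive for one partition and approaches the product rate as partitions are added.

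Several questions remain. Our bounds differ by a factor of order $\sqrt H$ and by many logarithms. The lower bound requires at least as many rounds as tasks. PTB is not computationally efficient, since its local learners use exponentially many experts. It would also be interesting to find the rate for each fixed sparse set of tasks.

## Appendix A. Lower bound

We use three published results.

**(F1) Square-function inequality** (Chang et al., 1985; Hitczenko, 1990). There is an absolute constant $C_B$ such that, for independent fair signs $y_t$, predictable coefficients $\beta_t$, and $q\ge2$,
$$\Big\|\max_t\Big|\sum_{s\le t}\beta_sy_s\Big|\Big\|_q\le C_B\sqrt q\,\Big\|\Big(\sum_t\beta_t^2\Big)^{1/2}\Big\|_q.$$

**(F2) Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $\Omega$ of degree at most $p$ in independent fair signs satisfies $\|\Omega\|_k\le(k-1)^{p/2}\|\Omega\|_2$ for $k\ge2$.

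**(F3) Bandit lower bound** (Auer et al., 2002, proof of Theorem 5.1). For $K\ge2$ arms and $n$ rounds, there is a prior on stationary Bernoulli instances under which every policy has average regret at least $c\min\{n,\sqrt{Kn}\}$.

### A.1 Proof of Theorem 2

We compare each homogeneous part of the likelihood ratio with the norm it would have if the realized queries had been fixed in advance. The comparison loses a factor $O(\sqrt\Lambda)$ per degree.

By conditioning on its coins, we may assume that the procedure is deterministic. All norms are taken under $\mathbb P_0$. Let $q=\ln(8N|\mathcal U|)\ge2$.

For a bounded function $\phi$ of $\theta$ and a set $A\subseteq[N]$, define
$$c_A(\phi)=\mathbb E_\theta\Big[\phi(\theta)\prod_{t\in A}\theta(u_t)\Big],$$
where the realized queries are held fixed in the expectation. For $k\ge0$ and $0\le t\le N$, let
$$Z_t^k(\phi)=\sum_{A\subseteq[t],\,|A|=k}c_A(\phi)\prod_{s\in A}y_s,\qquad V_t^k(\phi)=\sum_{A\subseteq[t],\,|A|=k}c_A(\phi)^2.$$
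With the convention $0/0=0$, set
$$Q^k(\phi)=\max_{t}\frac{|Z_t^k(\phi)|}{\sqrt{V_t^k(\phi)}},\qquad \rho_k=\sup_\phi\|Q^k(\phi)\|_q.$$
These are finite by Cauchy–Schwarz, and $\rho_0=1$.

**Lemma 1.** *For $k\ge1$, we have $\rho_k\le4eC_B\sqrt q\,\rho_{k-1}$.*

*Proof.* Fix $\phi$. Write $Z_t=Z_t^k(\phi)$, $V_t=V_t^k(\phi)$, and $\phi_u(\theta)=\phi(\theta)\theta(u)$. Separating the sets that contain $t$ gives
$$Z_t-Z_{t-1}=\beta_ty_t,\qquad \beta_t=Z_{t-1}^{k-1}(\phi_{u_t}),\qquad V_t-V_{t-1}=V_{t-1}^{k-1}(\phi_{u_t}).$$
Both $\beta_t$ and $V_t$ are determined by $y_1,\dots,y_{t-1}$. Let $Q_*=\max_{u\in\mathcal U}Q^{k-1}(\phi_u)$. Then
$$\beta_t^2\le Q_*^2\,(V_t-V_{t-1}),\qquad \|Q_*\|_q\le|\mathcal U|^{1/q}\rho_{k-1}. \tag{4}$$

Let $\tau_1$ be the first $t$ with $V_t>0$, and let $\tau_{l+1}$ be the first $t$ with $V_t\ge4V_{\tau_l}$. A time that does not occur is set to $\infty$. For $l\le N$, define
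$$U_t^l=\sum_{s\le t:\ \tau_l\le s<\tau_{l+1}}V_{\tau_l}^{-1/2}\beta_sy_s .$$
The coefficients of this sum are predictable. By (4), their squares sum to at most $4Q_*^2$, because $V_s<4V_{\tau_l}$ for $s<\tau_{l+1}$. Hence (F1) gives
$$\Big\|\max_{l}\max_t|U_t^l|\Big\|_q\le N^{1/q}\cdot2C_B\sqrt q\,\|Q_*\|_q. \tag{5}$$

By (4), $\beta_s=0$ for $s<\tau_1$. The numbers $\sqrt{V_{\tau_l}}$ at least double with $l$. Therefore
$$|Z_t|\le\sum_{l:\,\tau_l\le t}\sqrt{V_{\tau_l}}\,|U_t^l|\le2\sqrt{V_t}\,\max_l\max_s|U_s^l|.$$
Combining this with (4) and (5), we obtain
$$\|Q^k(\phi)\|_q\le4C_B\sqrt q\,(N|\mathcal U|)^{1/q}\rho_{k-1}.$$
Finally, $(N|\mathcal U|)^{1/q}\le e$. ∎

Take $C_1=(12eC_B)^2$, so that $\rho_k\le(\sqrt\Lambda/3)^k$. Expanding the product in (3) shows that its expectation is $1+\sum_{k\ge1}\Lambda^kV_N^k(1)$. Hence $V_N^k(1)\le\Lambda^{-k}$ on every run.

The likelihood ratio is
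$$\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E_\theta\prod_t\big(1+y_t\theta(u_t)\big)=1+\sum_{k\ge1}Z_N^k(1).$$
It follows that
$$\mathbb E_0\Big|\frac{d\mathbb P_1}{d\mathbb P_0}-1\Big|\le\sum_{k\ge1}\rho_k\Lambda^{-k/2}\le\sum_{k\ge1}3^{-k}=\frac12.$$
The total variation distance is half of the left side, which proves the theorem. ∎

### A.2 Proof of Proposition 1

Let $p=|I|\ge2$. Draw independent fair signs $z_i(v)$ for $i\in I$ and $v\in[M_i]$. For $u\in\prod_{i\in I}[M_i]$, let $z(u)$ be the product of the signs of its $p$ coordinates.

**Lemma 2.** *Consider a fixed sequence $(u_t)$ of at most $N$ such points, in which no point occurs more than $n$ times. Let $B=n^{1/p}N^{1-1/p}$. If $0\le\lambda\le1/(2eB)$, then $\mathbb E\prod_t(1+\lambda z(u_t))\le2$.*

*Proof.* Let $\Omega=\sum_tz(u_t)$. Distinct points give orthogonal monomials, so $\|\Omega\|_2^2\le nN$. Also $|\Omega|\le N$. For $k\ge2$, (F2) and a weighted geometric mean give
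$$\|\Omega\|_k\le\min\{N,\ k^{p/2}\sqrt{nN}\}\le N^{1-2/p}\big(k^{p/2}\sqrt{nN}\big)^{2/p}=kB.$$
Let $E_k=\sum_{|A|=k}\mathbb E\prod_{t\in A}z(u_t)$, so that $E_0=1$ and $E_1=0$. Every term in the expansion of $\Omega^k$ has expectation $0$ or $1$. Hence $k!\,E_k\le\mathbb E\,\Omega^k\le(kB)^k$, and $E_k\le(eB)^k$. The expectation in the lemma is thus $\sum_k\lambda^kE_k\le\sum_k2^{-k}=2$. ∎

**The instances.** Fix surjections $\chi_i:\mathcal H_i\to\{\pm1\}$, and put $\chi(h)=\prod_{i\in I}\chi_i(h_i)$. For a representation $g^\star$ and signs $z$, define
$$\mu(x,g,h)=\frac12+\frac\varepsilon2\,\mathbf 1\{g=g^\star\}\,\chi(h)\,z(x_I). \tag{6}$$
Since $C_I\le\max(G,X)\le T$, a small enough $c$ ensures $\varepsilon\le1/2$. Any predictor with $\chi_i(f_i^\star(v))=z_i(v)$ for all $i\in I$ and all $v$ satisfies (1). The instance therefore belongs to $\mathcal M$ and has the first required property.

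**Choice of $g^\star$.** Let $\mathbb P_0$ be the law of the run when all means are $1/2$, and let $T_g$ be the number of plays of $g$. By averaging, some $g^\star$ satisfies
$$\mathbb E_0[T_{g^\star}]/T+\mathbb P_0(\hat g=g^\star)\le2/G.$$
Set $N=\lfloor8T/G\rfloor\le T/2$ and $E=\{T_{g^\star}\le N,\ \hat g\ne g^\star\}$. Markov's inequality and $G\ge16$ give $\mathbb P_0(E)\ge1-\frac14-\frac18=\frac58$.

**Reduction to Theorem 2.** Let $\mathcal U=\prod_{i\in I}[M_i]\cup\{\bot\}$, with $\theta(u)=\varepsilon z(u)$ and $\theta(\bot)=0$. We simulate the policy as follows.

- A play of $g\ne g^\star$ is answered by a fair coin.
- A play of $(g^\star,h)$ in task $x$ is answered by querying $x_I$ and returning $(1+\chi(h)y)/2$.
- The simulation stops if query $N+1$ is requested. Unused queries are spent on $\bot$.

This reproduces the rewards of (6) under $\mathbb P_1$, and it determines whether $E$ occurs.

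No point other than $\bot$ is queried more than $n=2T/M_I$ times. Hence $B=n^{1/p}N^{1-1/p}\le8T/C_I$. Moreover, $\Lambda\le C\ln T$, so $\Lambda\varepsilon^2\le1/(2eB)$ when $c$ is small enough. The product of two independent copies of $z$ has the law of $z$. Lemma 2 with $\lambda=\Lambda\varepsilon^2$ therefore gives (3).

By Theorem 2, $\mathbb P_1(E)\ge3/8$. Since $\mathbb P_1$ is an average over $z$, some fixed $z$ gives $E$ probability at least $3/8$. ∎

### A.3 Proof of Theorem 1

We treat each term of (2) separately.

*The term $M_i$.* Let attribute $i$ cycle through its values, and let rewards depend only on $x_i$ and $\chi_i(h_i)$. For each value of $x_i$, draw an independent two-armed instance from (F3). Observations at the other values are independent of this instance and can be regarded as internal randomness. The average regret is thus at least $cM_i\sqrt{\lfloor T/M_i\rfloor}\ge c\sqrt{M_iT}$.

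*The term $G$.* If $G\ge2$, let rewards depend only on $g$. Then (F3) gives $c\sqrt{GT}$. If $G=1$, the previous case suffices. The instances in both cases belong to $\mathcal M$.

*The terms $C_I$ with $|I|\ge2$.* If $G<16$, then $C_I\le16\max_iM_i$, and the first case suffices. Otherwise, present all tasks cyclically. Each task is visited at most $\lceil T/X\rceil\le2T/X$ times. Proposition 1, with the largest allowed $\varepsilon$, gives
$$\mathrm{Reg}_T\ge\frac38\cdot\frac T2\cdot\frac\varepsilon2\ge c\sqrt{C_IT/\ln T}.\qquad∎$$

## Appendix B. Regret of PTB

### B.1 Preliminaries

If $T<DG$, Theorem 3 follows from $\mathrm{Reg}_T\le T$. We therefore assume $T\ge DG$, so that $R\ge D\ge L\ge2$. Fix a comparator $(g^\star,f^\star)$, and write $v_t=\mu_t(g^\star,f^\star(x(t)))$.

**Local learners.** Consider Exp4.P with $H$ arms, horizon $k$, confidence parameter $\delta$, and $K$ experts including the uniform one. With probability at least $1-\delta$, its total reward is at least that of every expert minus $6\sqrt{Hk\ln(K/\delta)}$ (Beygelzimer et al., 2011, Theorem 2). When this quantity exceeds $k$ the statement is trivial, and we let the learner play uniformly.

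Apply this bound to each prefix, by setting all later rewards to zero. Take a union bound with $\delta=1/(32T)$. Then pass from rewards to means by the maximal Azuma inequality, with failure probability $1/32$. For a large enough $C_0$, we obtain the following property.

**(P)** Run the local learner for $g^\star$ with horizon $k\le T$ on any fixed sequence of at most $k$ rounds of its cell. With probability at least $15/16$, all partial sums of $v_t-\mu_t(a_t)$ are at most $\sqrt{Dk}$.

**Parameters.** For active $n$, the definitions give
$$\sigma=\frac{\kappa Dn}{R}\ge\kappa D,\qquad rn=\frac{\sigma^2}{\kappa D},\qquad \eta\le\frac12,\qquad \ln r\ge-L. \tag{7}$$
In particular, stakes stay positive. Since $G\le T/n$ and $S\ge1/(8r)$, we also have
$$\sum_g\lambda_g\le\frac{2\alpha T}{n}=\frac1{16L^2r}\le S.$$
The allocation rule is therefore well defined. So is the sampling rule, because stakes sum to less than $1/2$ while betting is open.

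### B.2 Analysis of the weak learner

In this subsection, the weak learner faces a fixed sequence of at most $T$ rounds with fixed defaults $b_t$. The *advantage* of a set of rounds is the sum of $v_t-\mu_t(b_t)$ over that set. Let $A$ be the advantage of the whole sequence.

**Proposition 2.** *The weak learner satisfies*
$$\mathbb E\sum_t\big[\mu_t(a_t)-\mu_t(b_t)\big]\ge\gamma A-CL^2\sqrt{DGT}.$$

The proof has four steps. A large advantage yields many blocks of a special kind (Lemma 3). A trial of $g^\star$ usually wins in such a block (Lemma 4). The allocation rule turns this into many wins (Lemma 5), and the wins pay for the trials (Lemma 6).

Consider the complete blocks of all lengths $1,2,\dots,2^{L-1}$. Call one *minimal* if its advantage is at least $R$, while every block strictly contained in it has advantage less than $R$. Let $N_n$ be the number of minimal blocks of length $n$.

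**Lemma 3.** *We have $\sum_nN_n\ge A/(3LR)-G$. Every prefix of a minimal block has advantage at least $-(L-2)R$.*

*Proof.* Scan the visits to one cell, and end a piece each time its advantage reaches $2LR$. Each piece, and the final remainder, has advantage less than $3LR$. A cell with total advantage $A'$ therefore has at least $A'/(3LR)-1$ complete pieces.

A piece is a disjoint union of at most $2L$ blocks. One of these has advantage at least $R$, and so contains a minimal block. Summing over the cells proves the first claim.

A proper suffix of a minimal block is a disjoint union of at most $L-1$ strictly smaller blocks. Its advantage is thus at most $(L-1)R$, which proves the second claim. ∎

**Lemma 4.** *Let $n$ be active. A trial labelled $g^\star$ in a minimal block of length $n$ wins with probability at least $3/4$.*

*Proof.* Continue the trial to the end of the block, ignoring the stopping rule. Put $\xi_t=0$ on rounds that are neither its probes nor its controls. Define
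$$\zeta_t=\xi_t+\mathbf 1\{t\text{ is a probe}\}\,(v_t-\mu_t(a_t)).$$
Given the past, $\zeta_t$ has mean $r(v_t-\mu_t(b_t))$ and second moment at most $5r$.

Each of the following three events fails with probability at most $1/16$.

1. There are at most $32rn$ probes and controls. This follows from Markov's inequality.
2. Up to its horizon, the partial regrets of the local learner on the probes are at most $\sqrt{32Drn}\le\sigma/4$. This follows from (P), conditionally on the marks, and from (7).
3. All centered partial sums of $\zeta_t$ have absolute value at most $\sigma/4$. By Doob's inequality, the failure probability is at most $80rn/\sigma^2=80/(\kappa D)$.

On their intersection, the score after each prefix is at least $r$ times the advantage of that prefix, minus $\sigma/2$. By Lemma 3, the score never falls below $-L\sigma$, and its final value is at least $\sigma/2$.

Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, together with (7), the final stake satisfies
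$$\ln w\ge\ln r+\frac{\eta\sigma}2-32\eta^2rn\ge-L+2L-\frac{512L^2}{\kappa D}>0.$$
The actual trial therefore stops by winning. ∎

Let $W$ be the number of blocks in which some trial wins.

**Lemma 5.** *For active $n$, we have $\mathbb E W\ge N_n/2-CL^3G$.*

*Proof.* The course of a trial depends only on its label, the marks, its own coins, and the rewards of its own probes and controls. We may therefore generate in advance all marks and, for every block, slot and label, a run of the corresponding trial with independent coins and rewards. The weak learner uses the runs selected by its labels. This does not change the law of $W$.

Call a minimal block *rich* if the run labelled $g^\star$ wins in at least half of its slots. By Lemma 4 and Markov's inequality, the expected number of rich blocks is at least $N_n/2$. We now condition on all the generated runs, and bound the expected number of rich blocks without a winner.

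Order the blocks by starting time. For a rich block $B$, let $\lambda_B$ be the value of $\lambda_{g^\star}$ at its start, and let $O_B$ indicate that $B$ is credited to $g^\star$. Given the labels of all earlier blocks, let $o_B$ be the conditional mean of $O_B$, and let $e_B$ be the conditional probability that $B$ has no winner.

At least $S/2$ slots of $B$ would win with label $g^\star$. Each receives that label with probability $\lambda_B/S$. Independently, no lower-numbered slot wins with probability at least $e_B$. Hence
$$o_B\ge\lambda_Be_B/2. \tag{8}$$

For a fixed time interval, let $\sum'$ denote a sum over the rich blocks contained in it. A Bernoulli variable $O$ of mean $o$ satisfies $\mathbb Ee^{-O}\le e^{-o/2}$. Thus $\exp\big(\sum'(o_B/2-O_B)\big)$ has expectation at most $1$. Apply Markov's inequality, a union bound over at most $T^2$ intervals, and (8). With probability at least $1-1/T$, every interval satisfies
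$$\textstyle\sum'\lambda_Be_B\le4\sum'O_B+12L. \tag{9}$$

For $0\le j<L$, let phase $j$ consist of the rounds at whose start $2^j\le1+W_{g^\star}<2^{j+1}$. The phases are intervals that cover all rounds. Blocks contained in phase $j$ have $\lambda_B\ge\alpha2^j$. At most $2^j$ of them are credited to $g^\star$, since at most one block ends in each round.

On the event (9), the values $e_B$ of the rich blocks contained in phase $j$ therefore sum to at most $(4+12L2^{-j})/\alpha$. The total over all phases is at most $28L/\alpha$. At most $LG$ blocks cross a phase boundary, and the failure of (9) contributes at most $1$ in expectation.

The expected number of rich blocks without a winner is thus at most $28L/\alpha+LG+1\le CL^3G$. ∎

Let $\Gamma_n$ be the expectation in Proposition 2, conditional on the draw of $n$.

**Lemma 6.** *For active $n$, we have $\Gamma_n\ge\frac R{16L}(\mathbb EW-G)$.*

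*Proof.* Here marks and rewards are drawn round by round, as in the algorithm. For a running trial, let $\delta_t$ be the conditional mean reward of its local learner minus $\mu_t(b_t)$. Let $\omega_t$ indicate that betting is open.

The trial contributes $(r+\omega_tw)\delta_t$ to the conditional expected gain of round $t$. The conditional expected increments of its score and stake are $r\delta_t$ and $\eta rw\delta_t$. Summing over rounds gives
$$\Gamma_n=\mathbb E\sum_{\text{trials}}\Big[Z^{\rm end}+\frac{w^{\rm close}-r}{\eta r}\Big].$$
Here $Z^{\rm end}$ is the last score of the trial, and $w^{\rm close}$ is its stake when betting closes, or its last stake if betting never closes.

Every trial has $Z^{\rm end}-1/\eta\ge-L\sigma-1-\sigma/(4L)\ge-2L\sigma$. In a block with a winner, betting closes with total stake at least $1/2$. These stakes contribute at least $1/(2\eta r)=R/(8L)$, and all other stakes are positive.

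The expected number of trials is at most $(T/n)\,\alpha\,(G+\mathbb EW)$. Since $2L\sigma\alpha T/n=R/(16L)$, we conclude that
$$\Gamma_n\ge\frac R{8L}\,\mathbb EW-\frac R{16L}\,(G+\mathbb EW).\qquad∎$$

*Proof of Proposition 2.* For active $n$, Lemmas 5 and 6 give
$$\Gamma_n\ge\frac{R}{32L}N_n-CL^2GR. \tag{10}$$
For inactive $n$, we have $\Gamma_n=0$. If $n<R$, then $N_n=0$. If $r>1/4$, then $N_n\le T/n<4\kappa G$. So (10) holds for all $n$. Average it over the $L$ values of $n$, apply Lemma 3, and use $GR=\sqrt{DGT}$. ∎

### B.3 Proof of Theorem 3

Let $\mathcal E=CL^2\sqrt{DGT}\ge1$ be the error term of Proposition 2, and let
$$\Delta_j=\mathbb E\sum_{t=1}^T\big[v_t-\mu_t(a_t^j)\big].$$
The index $j_t$ is independent of all proposals in round $t$. Hence, for all $i$ and $j$,
$$\mathbb E\sum_{t:\,j_t=j}\big[v_t-\mu_t(a_t^i)\big]=\pi_j\Delta_i. \tag{11}$$

Give each weak learner its own independent source of coins and reward noise. Fix $j\ge1$, and condition on $(j_t)_{t\le T}$ and on the sources of learners $1,\dots,j-1$. Proposals of these lower learners do not depend on learner $j$. The conditioning therefore fixes the rounds and the defaults of learner $j$, and leaves its own source unchanged.

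Proposition 2 thus applies on these rounds. Taking expectations and using (11), we get
$$\pi_j(\Delta_{j-1}-\Delta_j)\ge\gamma\,\pi_j\Delta_{j-1}-\mathcal E.$$
Since $\pi_j=(1+\gamma/2)\pi_{j-1}$, this gives
$$\pi_j\Delta_j\le(1-\gamma)(1+\gamma/2)\,\pi_{j-1}\Delta_{j-1}+\mathcal E.$$

The coefficient on the right lies in $[0,1-\gamma/2]$. Moreover, $\pi_0\le(1+\gamma/2)^{-J}\le e^{-L}\le1/T$, so $\pi_0\Delta_0\le1$. By induction, $\pi_j\Delta_j\le2\mathcal E/\gamma$ for every $j$.

By (11), the regret against $(g^\star,f^\star)$ is
$$\sum_{j=0}^J\pi_j\Delta_j\le\frac{2(J+1)\,\mathcal E}{\gamma}\le CL^9\sqrt{DGT}.$$
The comparator was arbitrary and $D=C_0H(d+L)$, which proves the theorem. ∎
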